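# Functional normalizing flow for non-Gaussian priors: a sharp condition for the equivalence of measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalizing flow is usable for Bayesian inversion in function space when the transformed measure is equivalent to the prior. Zhao, Lu, Jia and Zhou proved this equivalence for Gaussian priors and layers of finite rank. The Ramer–Kusuoka theorem allows Hilbert–Schmidt layers, again for Gaussian priors. We determine exactly which priors with independent, identically distributed coefficients admit such a theorem. The coefficients must have a locally absolutely continuous, almost everywhere positive density $\rho$ satisfying the Hardy-type inequality $\int g^2\rho'^2/\rho\le C\int(g^2+g'^2)\rho$. Under this condition we obtain the Radon–Nikodym derivative explicitly, for layers that may be nonsmooth and of infinite rank. Without it, equivalence is destroyed by arbitrarily small, continuously differentiable, bijective layers. The condition holds for Cauchy priors, and for Besov priors precisely when their exponent exceeds $1/2$. It fails for a smooth log-concave density whose score has all exponential moments. The equivalence theorem is proved for every prior, with dependent or independent coefficients, that satisfies a dimension-free divergence inequality.

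**Keywords:** inverse problems, functional normalizing flow, non-Gaussian priors, equivalence of measures, Ramer–Kusuoka theorem, Hardy inequality.

## 1. Introduction

The unknown in an inverse problem for a partial differential equation is usually a function. The Bayesian approach places a prior measure on a function space and describes the posterior by its density with respect to that prior [6]. Variational inference then approximates the posterior within a family of measures having computable densities with respect to the prior. Such families are hard to construct, because two measures on an infinite-dimensional space tend to be mutually singular.

Zhao, Lu, Jia and Zhou [18] construct one by passing a Gaussian prior through layers $u\mapsto u+F(u)$. Their main theorem gives equivalence with the prior, and the Radon–Nikodym (RN) derivative. It assumes that each layer is bijective, that $F$ has finite-dimensional range in the Cameron–Martin space, and that $DF(u)$ never has an eigenvalue in $(-\infty,-1]$. Finite-rank transports of this kind are studied further in [2]. Many priors used in practice are not Gaussian, however. Besov priors [11] and heavy-tailed priors are standard choices for unknowns with edges.

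Earlier results that go beyond the setting of [18] fall into two groups:

- **Gaussian measures.** Ramer [13] and Kusuoka [10] allow continuous Hilbert–Schmidt derivatives. Üstünel and Zakai [16] also treat contractions with bounded Hilbert–Schmidt derivative, monotone shifts and flows. Recently, Zhao, Jia and Zhou [17] extended [18] to trace-class layers and continuous normalizing flows.
- **Non-Gaussian measures.** Shepp [14] settled the case of translations. An i.i.d. product is equivalent to all its $\ell^2$-translates if and only if its marginal has an almost everywhere positive density with finite Fisher information; see [1] for applications to priors. For nonlinear maps, Privault [12] treats exponential and uniform densities, and Kulik and Pilipenko [9] prove a Ramer–Kusuoka formula for smooth measures; see also [3].

The nonlinear results in the second group give sufficient conditions. To our knowledge, they concern particular densities or require additional smoothness of the logarithmic derivative, and no nonlinear counterpart of Shepp's characterization is known. Mapping the prior to a Gaussian coordinate by coordinate, as in [4], does not answer the question, because it changes the class of layers (see Example 3.3).

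This paper makes three contributions:

- We prove a change of variables formula for all priors satisfying a divergence inequality. The layers may be nonsmooth, of infinite rank and non-injective. For bijective layers, equivalence holds if and only if $-1$ is almost surely not an eigenvalue of the derivative.
- We show that, among i.i.d. priors, the Ramer–Kusuoka theorem holds if and only if the density is almost everywhere positive and satisfies a one-dimensional Hardy-type inequality.
- We verify this condition for the usual non-Gaussian priors, and show that it is strictly stronger than Shepp's, even for smooth log-concave densities.

Section 2 states the main results. Section 3 applies them to concrete priors, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Functional Normalizing Flow with General Priors

### 2.1. Bayesian Approach and Prior Measures

Let $\mathcal H_u$ be a Hilbert space with orthonormal basis $\{\phi_i\}$, and let $\gamma_i>0$ satisfy $\sum\gamma_i^2<\infty$. We identify $u=\sum\gamma_ix_i\phi_i$ with $x=(x_i)\in X:=\mathbb R^{\mathbb N}$, and regard the prior $\mu_0$ as a Borel probability measure on $X$. The posterior is given by $d\mu/d\mu_0=Z^{-1}e^{-\Phi}$.

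Put $\mathcal H=\ell^2$, with norm $|\cdot|$ and open balls $B_r$ centred at $0$. For independent standard Gaussian coefficients, $\mathcal H$ is the Cameron–Martin space. Let $P_n$ be the projection onto the span $\mathcal H_n\cong\mathbb R^n$ of the first $n$ coordinates, and let $Q_n=I-P_n$. The Hilbert–Schmidt norm is $\|\cdot\|_2$. A perturbation $F$ defined only on $\mathcal H_u$ is extended by zero. This is harmless, since $\mathcal H_u$ is a Borel subset of $X$ invariant under translations by $\mathcal H$.

**Definition 2.1.** The prior satisfies the *divergence condition* (D) if there is $K\ge1$ with the following property. For every $n$ and almost every value of $Q_nx$, the conditional law of $P_nx$ has a density $q^2$, where $q>0$ a.e., $q\in W^{1,2}_{\rm loc}(\mathbb R^n)$, and
$$\int(q\operatorname{div}v+2v\cdot\nabla q)^2\le K^2\int(|v|^2+\|Dv\|_2^2)\,q^2\qquad\text{for all }v\in C_c^\infty(\mathbb R^n;\mathbb R^n).\tag{2.1}$$

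**Definition 2.2.** A probability density $\rho$ on $\mathbb R$ satisfies the *Hardy condition* (H) if it is locally absolutely continuous, positive a.e., and for some $C<\infty$,
$$\int g^2\Big(\frac{\rho'}{\rho}\Big)^2\rho\le C\int(g^2+g'^2)\,\rho\qquad\text{for all }g\in C_c^\infty(\mathbb R).\tag{2.2}$$

By truncation, mollification and Fatou's lemma, (2.1) and (2.2) extend to bounded Lipschitz $v$ and $g$. Taking constants shows that $q\in W^{1,2}(\mathbb R^n)$ and that $\rho$ has finite Fisher information.

**Lemma 2.3.** *Condition (D) holds in each of the following cases.*

*(a) The prior is a product of densities $\rho_i$ satisfying (H) with a common constant $C$.*

*(b) The conditional densities have the form $e^{-V}$, with $V\in C^2$ and $\nabla^2V\le CI$ for a common constant $C$.*

### 2.2. Normalizing Flow in Function Space

Let $U\subset\mathcal H$ be open and let $\varphi:U\to\mathcal H$ be continuous. We write $[\varphi]_U\le M$ if, on every slice $U\cap(a+\mathcal H_n)$, the map $\varphi$ is locally Lipschitz and $\sum_{i\le n}|\partial_i\varphi|^2\le M^2$ Lebesgue-a.e. For $C^1$ maps this means $\|D\varphi\|_2\le M$.

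For $F:X\to\mathcal H$, put $[F]=\sup_x[F(x+\cdot)]_{\mathcal H}$, and let $DF(x)$ be the Gateaux derivative of $F(x+\cdot):\mathcal H\to\mathcal H$ at $0$.

**Definition 2.4.** A Borel map $F:X\to\mathcal H$ is *admissible* if, for every $x$, there are $r,c>0$, $M<\infty$ and $k\ge0$ such that:

- **(A1)** $[F(x+\cdot)]_{B_r}\le M$.
- **(A2)** For all $t\in[0,1]$ and $h,h'\in B_r$ with $P_kh=P_kh'$,
$$\big|h-h'+tQ_k\big(F(x+h)-F(x+h')\big)\big|\ge c\,|h-h'|.$$

Condition (A2) is a local version of the spectral condition in [18], imposed only beyond the first $k$ coordinates. It is automatic for the usual layers (Theorem 2.7). Below, $\det_2$ is the regularized Fredholm–Carleman determinant.

**Theorem 2.5.** *Let $\mu_0$ satisfy (D), let $F$ be admissible, and put $f=I+F$. Then $DF(x)$ exists and is Hilbert–Schmidt for $\mu_0$-a.e. $x$. There is a Borel function $\Lambda_f:X\to[0,\infty)$ with the following properties.*

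*(i) For every Borel function $g\ge0$,*
$$\int g\,\Lambda_f\,d\mu_0=\int\sum_{x\in f^{-1}(y)}g(x)\,\mu_0(dy).\tag{2.3}$$

*(ii) For a.e. $x$, $\Lambda_f(x)=0$ if and only if $-1$ is an eigenvalue of $DF(x)$.*

*(iii) If $\mu_0$ is a product of densities $\rho_i$, then*
$$\Lambda_f(x)=\big|{\det}_2(I+DF(x))\big|\,\lim_{n\to\infty}\prod_{i=1}^n e^{\partial_iF_i(x)}\,\frac{\rho_i(x_i+F_i(x))}{\rho_i(x_i)},\tag{2.4}$$
*where the limit exists in $\mu_0$-probability and is finite.*

*Furthermore, let $f=f^{(N)}\circ\cdots\circ f^{(1)}$, where each $f^{(n)}=I+F^{(n)}$ is bijective and each $F^{(n)}$ is admissible. Put $\mu_f=\mu_0\circ f^{-1}$.*

*(iv) We have $\mu_f\sim\mu_0$ if and only if, for every $n$, $-1$ is $\mu_0$-almost surely not an eigenvalue of $DF^{(n)}$. In that case*
$$\frac{d\mu_f}{d\mu_0}(f(x))=\prod_{n=1}^N\Lambda_{f^{(n)}}(x^{(n-1)})^{-1},\qquad x^{(0)}=x,\quad x^{(n)}=f^{(n)}(x^{(n-1)}).\tag{2.5}$$
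*For product priors, this is also the reciprocal of the right side of (2.4) with $F=f-I$.*

The next theorem shows that the hypothesis on the prior cannot be weakened for i.i.d. coefficients. For $0<\varepsilon<1$, let $\mathcal R_\varepsilon$ consist of the continuous maps $F:X\to\mathcal H$ that are Fréchet differentiable along $\mathcal H$, have $DF$ continuous on $X$ in Hilbert–Schmidt norm, and satisfy $|F|\le\varepsilon$ and $\|DF\|_2\le\varepsilon$ everywhere.

**Theorem 2.6.** *Let $\nu$ be any Borel probability measure on $\mathbb R$, and let $\mu_0=\nu^{\otimes\mathbb N}$. The following are equivalent.*

*(a) The measure $\nu$ has a density satisfying (H).*

*(b) We have $\mu_0\circ(I+F)^{-1}\sim\mu_0$ whenever $F$ is admissible, $I+F$ is bijective, and $I+DF$ exists and is invertible $\mu_0$-a.e.*

*(c) For some $\varepsilon\in(0,1)$, we have $\mu_0\circ(I+F)^{-1}\ll\mu_0$ for all $F\in\mathcal R_\varepsilon$.*

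*If $\nu$ is equivalent to Lebesgue measure and (a) fails, then every $\mathcal R_\varepsilon$ contains a map $F$ with $\mu_0\circ(I+F)^{-1}\perp\mu_0$.*

**Remark 2.1.** By continuity of $\det_2$, the function in (2.4) is the limit in probability of
$$\big|\det(\delta_{ij}+\partial_jF_i)_{i,j\le n}\big|\prod_{i\le n}\frac{\rho_i(x_i+F_i)}{\rho_i(x_i)}.$$
Thus the finite-dimensional likelihood computation is consistent under refinement, even when $DF$ has no trace. In case (iv), the variational loss is
$$D_{\rm KL}(\mu_f\|\mu)=E_{\mu_0}\Big[\Phi(f(x))-\sum_n\ln\Lambda_{f^{(n)}}(x^{(n-1)})\Big]+\ln Z\in[0,\infty].$$

### 2.3. Admissible Transformations

**Theorem 2.7.** *A Borel map $F$ is admissible in each of the following cases.*

*(a) For every $x$, the map $F(x+\cdot)$ is Fréchet differentiable on $\mathcal H$, with derivative continuous in Hilbert–Schmidt norm.*

*(b) Condition (A1) holds, and $\langle F(x+h)-F(x),h\rangle\ge-(1-c)|h|^2$ for some $c\in(0,1]$ and all $x,h$.*

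*(c) The map $F:\mathcal H_u\to\mathcal H$ is locally Lipschitz.*

Case (c) contains every locally Lipschitz map on $\mathcal H_u$ with finite-dimensional range in $\mathcal H$, including the four flows of [18]. It also contains ReLU layers of infinite rank. Flows in continuous time are covered as well.

**Theorem 2.8.** *Let $\mu_0$ satisfy (D). Let $v:[0,1]\times X\to\mathcal H$ be Borel, with $\sup_t[v_t]<\infty$ and $\int_0^1|v_t(x)|\,dt<\infty$ for every $x$. Then the time-one map $f$ of $\dot x=v_t(x)$ satisfies $\mu_f\sim\mu_0$. For product priors, $(d\mu_f/d\mu_0)\circ f$ is the reciprocal of (2.4) with $F=f-I$.*

### 2.4. Connection with the Gaussian Theory

For Gaussian priors and layers of finite rank, (2.5) becomes
$$\frac{d\mu_f}{d\mu_0}(f(u))=\prod_{n}\big|\det Df^{(n)}(u^{(n-1)})\big|^{-1}\exp\Big(\tfrac12|f(u)-u|^2+\langle u,f(u)-u\rangle_{\mathcal H}\Big),$$
where the pairing is interpreted through measurable linear functionals. This is the formula of [18], except that the pairing is printed there with the opposite sign. Our sign agrees with the Cameron–Martin formula and with [17].

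For Gaussian priors, the layers in Theorem 2.7(a) and the contractions with bounded Hilbert–Schmidt derivative are already covered by [10, 13, 16]. We claim no novelty in those cases.

Several ideas in the proofs are borrowed. The splitting of a map into a small part and a finite-rank part, and localization by the $\mathcal H$-distance, come from [10, 13, 16]. The integration by parts in Lemma 2.3 is standard [3]. The use of square roots of densities goes back to Kakutani and Shepp [14].

The Gaussian theory obtains uniform integrability from entropy estimates or exponential moments of the divergence. Condition (D) provides only second moments. We use instead a Hellinger estimate whose error term can be absorbed into its left side (Steps 1 and 2 of Subsection 5.3).

## 3. Examples of Non-Gaussian Priors

**Lemma 3.1.** *Let $\rho=e^{-V}$ be a probability density with $V\in W^{1,2}_{\rm loc}(\mathbb R)$. Suppose that, outside a compact interval, $V$ is $C^2$ and $V''\le\theta V'^2+C_0$ for some $\theta<1$. Then (H) holds.*

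**Example 3.2.** The lemma applies to the Gaussian, logistic, Cauchy and Student densities. It also applies to the Besov density $\rho\propto e^{-|x|^p}$ for every $p>1/2$. For $p\le1/2$ the Fisher information is infinite, so (H) fails. Hence the Ramer–Kusuoka theorem holds for Besov priors exactly when $p>1/2$. For the Laplace density, whose score is discontinuous, (2.4) reads
$$\Lambda_f=|{\det}_2(I+DF)|\,\lim_n\exp\sum_{i\le n}\big(\partial_iF_i+|x_i|-|x_i+F_i|\big).$$

**Example 3.3.** There is a smooth, positive, even, log-concave density that violates (H), although
$$\int|x|^j\exp\big(|\rho'/\rho|^m\big)\rho<\infty\qquad\text{for all }j,m\in\mathbb N.$$
By Shepp's theorem, its infinite product is equivalent to all its $\mathcal H$-translates. By Theorem 2.6, arbitrarily small layers nevertheless map it to singular measures. Since this prior is the image of a Gaussian under a coordinatewise diffeomorphism, such changes of variables do not preserve the theorem.

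## 4. Conclusion

For i.i.d. series priors, the Hardy condition is necessary and sufficient for nondegenerate, bijective admissible flows to preserve equivalence with the prior. Under this condition the RN derivative is explicit. The framework of [18] therefore extends to Besov and heavy-tailed priors, to nonsmooth layers of infinite rank, and to continuous time.

For dependent coefficients we have proved only that (D) is sufficient, and the density is obtained as a product of limits rather than by a single formula. We have not determined whether (A2) can be removed under (D), and we have not studied numerical performance.

## 5. Appendix

Here "measurable" means universally measurable. This property is preserved by compositions and pointwise limits. We use that analytic sets are universally measurable, and that Borel bijections between Polish spaces have Borel inverses [8]. We also use Rademacher's theorem, in its Hilbert-valued form, and the area formula for locally Lipschitz maps of $\mathbb R^m$ [7].

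### 5.1. Functional Determinant and Derivatives

For $\mathcal A$ of finite rank, ${\det}_2(I+\mathcal A)=\det(I+\mathcal A)e^{-\operatorname{tr}\mathcal A}$. This function extends continuously to Hilbert–Schmidt operators. It vanishes exactly when $-1$ is an eigenvalue of $\mathcal A$, that is, when $I+\mathcal A$ is not invertible. Moreover [15, Chapter 9],
$${\det}_2\big((I+\mathcal A)(I+\mathcal B)\big)={\det}_2(I+\mathcal A)\,{\det}_2(I+\mathcal B)\,e^{-\operatorname{tr}\mathcal A\mathcal B}.\tag{5.1}$$

**Lemma 5.1.**

*(a) If $U$ is convex and $[\varphi]_U\le M$, then $\varphi$ is $M$-Lipschitz.*

*(b) The property $[\varphi]_U\le M$ is local. It is preserved by pointwise limits and by Bochner averages.*

*(c) If $\Psi:U'\to U$ is $L$-Lipschitz, then $[\varphi\circ\Psi]_{U'}\le L[\varphi]_U$.*

*(d) Assume (D), and let $F$ be measurable and satisfy (A1) at every point. Then, for a.e. $x$, $DF(x)$ exists and $\|DF(x)\|_2\le M$, where $M$ is the constant in (A1) at $x$.*

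*Proof.* (a) The claim holds on each slice. For $a,b\in U$, approximate $b$ by $a+P_n(b-a)$.

(b) Locality is clear. By (a), limits and averages are locally $M$-Lipschitz. On a slice, the derivative bound is equivalent to $\|\varphi*D\eta\|_2\le M$ for all mollifiers $\eta$, wherever the convolution is defined. This condition passes to limits and averages.

(c) By locality and translation, we may assume that $U=B_{2r}$ and that $\Psi$ takes values in $B_r$. Let $\varphi_m$ be the mollification of $\varphi|_{\mathcal H_m}$ at scale $1/m<r$. It is smooth with $\|D\varphi_m\|_2\le[\varphi]_U$, so $[\varphi_m\circ P_m\Psi]_{U'}\le L[\varphi]_U$. Let $m\to\infty$ and apply (b).

(d) By the theorems of Rademacher and Fubini, for a.e. $x$ the restriction of $F(x+\cdot)$ to every $\mathcal H_n$ is differentiable at $0$. The local Lipschitz bound and the density of $\bigcup_n\mathcal H_n$ give a bounded Gateaux derivative. Now apply (b) to the maps $h\mapsto(F(x+th)-F(x))/t$ as $t\to0$. ∎

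For locally Lipschitz maps, Gateaux derivatives are Hadamard derivatives, so they obey the chain rule.

### 5.2. Proof of Lemma 2.3

(a) Put $\psi_i=\rho_i'/\rho_i$. Approximating $\sqrt{\rho_i}$ by $\sqrt{\rho_i+\varepsilon}$ shows that $q=\prod_{i\le n}\sqrt{\rho_i(x_i)}$ belongs to $W^{1,2}$, with $2\partial_iq=\psi_i(x_i)q$. Let $\mathsf d_i=\partial_i+\psi_i(x_i)$, and let $E$ denote integration against $q^2$. The left side of (2.1) is $E(\sum_i\mathsf d_iv_i)^2$.

For $i\ne j$, the operators $\partial_i$ and $\mathsf d_j$ commute. Two integrations by parts give
$$E[\mathsf d_iv_i\,\mathsf d_jv_j]=-E[v_i\,\mathsf d_j\partial_iv_j]=E[\partial_jv_i\,\partial_iv_j].$$
For $i=j$, inequality (2.2) in the variable $x_i$ gives
$$E(\mathsf d_iv_i)^2\le2E(\partial_iv_i)^2+2C\,E[v_i^2+(\partial_iv_i)^2].$$
Summation gives (2.1) with $K^2=2C+2$.

(b) With $\mathsf d_i=\partial_i-\partial_iV$, the same computation gives
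$$E\Big(\sum_i\mathsf d_iv_i\Big)^2=E\big[\operatorname{tr}((Dv)^2)+\langle\nabla^2V\,v,v\rangle\big].$$
Take $K^2=\max(1,C)$. ∎

### 5.3. Proof of Theorem 2.5

The assertion about $DF$ is Lemma 5.1(d). Put $\delta=1/(4K)$. Let $p_n$ be a finite Borel density of $\mu_0$ with respect to ${\rm Leb}_n\otimes(\mu_0\circ Q_n^{-1})$. Its sections are the conditional densities. For product priors take $p_n=\prod_{i\le n}\rho_i(x_i)$. Throughout, claims about (iii) refer only to product priors.

Call a measurable bijection $S$ with measurable inverse *regular* if $S-I$ satisfies (A1) at every point, and there is a finite $\Lambda_S>0$ for which (ii), (iii) and
$$\int(\xi\circ S)\,\Lambda_S\,d\mu_0=\int\xi\,d\mu_0\qquad(\xi\ge0\text{ measurable})\tag{5.2}$$
hold. A regular map satisfies $\mu_0\circ S^{-1}\sim\mu_0$.

**Step 1: A Hellinger estimate.** Let $q$ be as in Definition 2.1, on $\mathbb R^m$. Let $G_0,G_1:\mathbb R^m\to\mathbb R^m$ be $\frac12$-Lipschitz, put $W=G_1-G_0$, and assume that
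$$w:=(|W|^2+\|DW\|_2^2)^{1/2}\le\delta\quad\text{a.e.}$$
For $0\le t\le1$, the map $T_t=I+G_0+tW$ is a Lipschitz bijection with $2$-Lipschitz inverse. Hence
$$\mathcal U_t\xi=(\xi\circ T_t)\sqrt{\det DT_t}$$
is an isometry of $L^2(\mathbb R^m)$. We claim that
$$\|\mathcal U_1q-\mathcal U_0q\|_{L^2}\le2K\,\|w\,\mathcal U_0q\|_{L^2}.\tag{5.3}$$

Put $v_t=W\circ T_t^{-1}$. For $\xi\in C_c^\infty$, at each point where $G_0$ and $G_1$ are differentiable,
$$\partial_t\,\mathcal U_t\xi=\tfrac12\,\mathcal U_t(\xi\operatorname{div}v_t+2v_t\cdot\nabla\xi).$$
Therefore
$$\|\mathcal U_t\xi-\mathcal U_0\xi\|_{L^2}\le\frac12\int_0^t\|\xi\operatorname{div}v_s+2v_s\cdot\nabla\xi\|_{L^2}\,ds.$$
The functions $v_s$ and $\operatorname{div}v_s$ are uniformly bounded, so both sides are continuous in $\xi\in W^{1,2}$. We may thus take $\xi=q$.

Apply (2.1) to the bounded Lipschitz field $v_s$, and use $(|v_s|^2+\|Dv_s\|_2^2)^{1/2}\circ T_s\le2w$. For $e_*=\sup_t\|\mathcal U_tq-\mathcal U_0q\|_{L^2}\le2$, we obtain
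$$e_*\le K\int_0^1\|w\,\mathcal U_sq\|_{L^2}\,ds\le K\|w\,\mathcal U_0q\|_{L^2}+K\delta e_*.$$
Since $K\delta=1/4$, this proves (5.3).

**Step 2: Small layers are regular.** Call $S=I+G$ *small* if $G:X\to\mathcal H$ is measurable, $\sup|G|\le\delta/4$ and $[G]\le\delta/4$.

We first prove (5.2), without positivity of $\Lambda_S$, under the weaker bounds $\sup|G|\le\delta/2$ and $[G]\le\delta/2$. By the contraction principle on each coset of $\mathcal H$, the maps $S$ and $S_n=I+P_nG$ are bijective. Their inverses are limits of iterates, hence measurable. Changing variables on the cosets of $\mathcal H_n$ shows that $S_n$ satisfies (5.2) with
$$\Lambda_n=\det(I+P_nDG\,P_n)\,\frac{p_n\circ S_n}{p_n}.$$
Put $w_n=(|Q_nG|^2+\|Q_nDG\|_2^2)^{1/2}$. Then $w_n\le\delta$ and $w_n\downarrow0$ almost everywhere.

For $m>n$, apply Step 1 on almost every coset of $\mathcal H_m$, with $q=\sqrt{p_m}$, $G_0=P_nG$ and $G_1=P_mG$. Here $w\le w_n$ and $\mathcal U_1q=q\sqrt{\Lambda_m}$. Also $\mathcal U_0q=q\sqrt{\Lambda_n}$ a.e., because $(\mathcal U_0q/q)^2$ and $\Lambda_n$ are both densities of the measure $A\mapsto\mu_0(S_nA)$.

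Square (5.3) and integrate over the cosets. For $m>n\ge j$, with norms in $L^2(\mu_0)$, this gives
$$\|\sqrt{\Lambda_m}-\sqrt{\Lambda_n}\|\le2K\|w_n\sqrt{\Lambda_n}\|\le2K\|w_n\sqrt{\Lambda_j}\|+\tfrac12\|\sqrt{\Lambda_n}-\sqrt{\Lambda_j}\|.$$
Let $\beta_j=\sup_{m,n\ge j}\|\sqrt{\Lambda_m}-\sqrt{\Lambda_n}\|\le2$, and let $\beta=\lim_j\beta_j$. For fixed $j$, dominated convergence gives $\|w_n\sqrt{\Lambda_j}\|\to0$. Hence $\beta\le\beta_j/2$ for every $j$, which forces $\beta=0$.

Consequently $\Lambda_n$ converges in $L^1(\mu_0)$ to a function $\Lambda_S$. Since $S_n\to S$ pointwise, (5.2) holds for bounded continuous $\xi$, and therefore for all measurable $\xi\ge0$.

Now let $S$ be small. Then $S^{-1}=I-G\circ S^{-1}$ satisfies the weaker bounds, by Lemma 5.1(c). By (5.2) for $S^{-1}$, this map sends null sets to null sets. By (5.2) for $S$, the set $S(\{\Lambda_S=0\})$ is null. Thus $\Lambda_S>0$ a.e.

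Property (ii) follows because $\|DG\|_2<1$. Finally, the $n$th product in (2.4) equals $\Lambda_n/\det_2(I+P_nDG\,P_n)$. It converges in probability to $\Lambda_S/\det_2(I+DG)$, and this determinant is positive. This proves (iii).

**Step 3: Compositions.** Let $S$ be regular. Let $R$ be measurable, with $R-I$ satisfying (A1) at every point, and suppose that $(R,\Lambda_R)$ has properties (ii) and (iii). We show that the same is true of $R\circ S$, with
$$\Lambda_{R\circ S}=(\Lambda_R\circ S)\,\Lambda_S.$$

Condition (A1) follows from Lemma 5.1(c). Since $\mu_0\circ S^{-1}\sim\mu_0$, the derivatives $DR(Sx)=I+\mathcal A$ and $DS(x)=I+\mathcal B$ exist a.e. The chain rule gives $D(R\circ S)=(I+\mathcal A)(I+\mathcal B)$. As $I+\mathcal B$ is invertible, (ii) follows.

Let $L_n^T$ denote the $n$th product in (2.4) for a map $T$. The ratios of densities telescope, so
$$L_n^{R\circ S}=(L_n^R\circ S)\,L_n^S\,\exp\operatorname{tr}(P_n\mathcal A\mathcal BP_n).$$
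The first two factors converge in probability. The last tends to $e^{\operatorname{tr}\mathcal A\mathcal B}$, since $\mathcal A\mathcal B$ is of trace class. Now (5.1) gives (iii).

Identity (5.2) is also preserved under composition. Hence compositions of regular maps are regular.

**Step 4: Layers that move finitely many coordinates.** Let $R-I$ be measurable, satisfy (A1) at every point, and take values in $\mathcal H_m$. Put
$$J=\det(P_mDR|_{\mathcal H_m}),\qquad\Lambda_R=|J|\,\frac{p_m\circ R}{p_m}.$$
On almost every coset of $\mathcal H_m$, the area formula gives
$$\int\xi\,\Lambda_R\,p_m\,dx=\int\sum_{Rx=y}\xi(x)\,p_m(y)\,dy\qquad(\xi\ge0).\tag{5.4}$$

The area formula also shows that the preimage of a null set meets $\{J\ne0\}$ in a null set. Thus $p_m\circ R>0$ a.e. on $\{J\ne0\}$. The operator $DR$ is block triangular, and it is invertible exactly when $J\ne0$. This proves (ii). For $n\ge m$, we have $|{\det}_2DR|\,L_n^R=\Lambda_R$, and $L_n^R$ does not depend on $n$. This proves (iii).

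**Step 5: Local factorization.** Let $F$ be admissible. Fix positive rationals $r,M$ and $c\le1$, an integer $k\ge0$, and a finitely supported rational vector $a$. Put $r_0=re^{-3(M+1)/c}$. Let $A$ be the set of $x$ such that $|F(x)-a|\le r_0$ and (A1), (A2) hold on $B_{2r}$ with the constants $M,k,c$. These countably many sets cover $X$.

Each $A$ is Borel. Indeed, let $E$ be a countable dense subset of $B_{2r}$. By Lemma 5.1(a,b), the restrictions to $E$ of the maps satisfying (A1) and (A2) with the given constants form a closed subset of $\mathcal H^E$. The map $x\mapsto F(x+\cdot)|_E$ is Borel, and it determines the continuous map $F(x+\cdot)$ on $B_{2r}$.

Define
$$\tau(y)=\inf\{|h|:h\in\mathcal H,\ y-h\in A\}\in[0,\infty].$$
Its strict sublevel sets are analytic, and it is $1$-Lipschitz on each coset of $\mathcal H$ where it is finite. If $\tau(y)<2r$, then
$$|F(y)-a|\le r_0+M\tau(y).\tag{5.5}$$
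Let $\chi=1$ on $[0,r_0]$, let $\chi(s)=\ln(r/s)/\ln(r/r_0)$ on $[r_0,r]$, and let $\chi=0$ on $[r,\infty]$. Put
$$\vartheta=\chi\circ\tau,\qquad G=\vartheta\,Q_k(F-a),\qquad S_t=I+tG\quad(0\le t\le1).$$
Then $G$ is measurable and $|G|\le(M+1)r$.

Suppose that $\tau(y)\le r$. Take an $\mathcal H$-ball $O$ centred at $y$ and contained in $x+B_{2r}$ for some $x\in A$. As $O$ shrinks, the quantity ${\rm Lip}_O(\vartheta)\sup_O|F-a|$ eventually vanishes if $\tau(y)<r_0$. Otherwise, by (5.5), its upper limit is at most
$$\frac{r_0+M\tau(y)}{\tau(y)\ln(r/r_0)}\le\frac c3.$$
Choose $O$ so that this quantity is at most $c/2$. The product rule gives $[G]_O\le M+1$. For $y',y''\in O$,
$$S_ty'-S_ty''=y'-y''+t\vartheta(y')Q_k(F(y')-F(y''))+t(\vartheta(y')-\vartheta(y''))Q_k(F(y'')-a).$$
Thus (A2) gives
$$|S_ty'-S_ty''|\ge\tfrac c2|y'-y''|\qquad\text{if }P_ky'=P_ky''.\tag{5.6}$$

Now let $y',y''$ be arbitrary points of the concentric ball of half the radius. Put $h=y'-y''$ and $\Delta=S_ty'-S_ty''$. Since $P_kG=0$, we have $|P_kh|\le|\Delta|$. Applying (5.6) to $y'$ and $y''+P_kh\in O$ gives
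$$\tfrac c2|Q_kh|\le|\Delta|+(M+2)|P_kh|.$$
It follows that
$$|y'-y''|\le L\,|S_ty'-S_ty''|,\qquad L=1+2(M+3)/c.\tag{5.7}$$
If $\tau(y)>r$, then $G$ vanishes near $y$. Hence $[G]\le M+1$ globally, and (5.7) holds near every point.

Choose an integer $l\ge4(M+1)\max(L,r)/\delta$. We show by induction that $S_{j/l}$ is a composition of $j$ small layers, for $0\le j\le l$. Suppose this holds at $t=j/l<1$. Then $S_t^{-1}$ exists, is measurable, and is continuous along $\mathcal H$. By (5.7) it is locally $L$-Lipschitz, hence $L$-Lipschitz on each coset. In the factorization
$$S_{t+1/l}=\big(I+l^{-1}G\circ S_t^{-1}\big)\circ S_t,$$
the first factor is therefore small, by Lemma 5.1(c). This completes the induction.

By Steps 2 and 3, $S:=S_1$ is regular. Define
$$R=I+(P_kF+Q_ka)\circ S^{-1}.$$
This map has the form considered in Step 4, and $f=R\circ S$ on $\{\tau<r_0\}$. That set contains an $\mathcal H$-ball around every point of $A$.

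**Step 6: Conclusion.** On $A$, define $\Lambda_f=(\Lambda_R\circ S)\Lambda_S$. Steps 3 and 4 give (ii) and (iii) on $A$.

Let $g\ge0$ be Borel and vanish outside $A$. The function $y\mapsto\sum_{f(x)=y}g(x)$ is measurable. Indeed, it exceeds $s$ exactly when some finite family of distinct preimages has $g$-sum exceeding $s$, which is an analytic condition. This function equals $\sum_{Rx=y}\xi(x)$ with $\xi=g\circ S^{-1}$. Integrating (5.4) over the cosets and using (5.2), we get
$$\int\sum_{f(x)=y}g(x)\,\mu_0(dy)=\int(g\circ S^{-1})\Lambda_R\,d\mu_0=\int g\,\Lambda_f\,d\mu_0.$$
Make the countably many sets $A$ disjoint, define $\Lambda_f$ piecewise, and take a Borel version. This proves (i)–(iii).

For a bijective layer, (2.3) reads
$$\mu_0(f^{(n)}(A'))=\int_{A'}\Lambda_{f^{(n)}}\,d\mu_0\qquad(A'\text{ Borel}).$$
In particular, each layer sends null sets to null sets. If every layer satisfies the eigenvalue condition in (iv), then every layer is regular. Step 3 gives the equivalence and both formulas.

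Otherwise, let $n$ be the first layer that violates the condition, and put $A'=\{\Lambda_{f^{(n)}}=0\}$. Then $\mu_0(A')>0$, while $A''=f^{(N)}\circ\cdots\circ f^{(n)}(A')$ is null. The earlier layers are regular, so $\mu_f(A'')>0$. Hence $\mu_f\not\ll\mu_0$. ∎

### 5.4. Proof of Theorem 2.6

Lemma 2.3 and Theorem 2.5 show that (a) implies (b). Every $F\in\mathcal R_\varepsilon$ is a contraction along $\mathcal H$. It is therefore admissible with $k=0$, the map $I+F$ is bijective, and $I+DF$ is invertible. Thus (b) implies (c).

Assume (c). Constant maps $F=(t,0,0,\dots)$ show that all small translates of $\nu$ are absolutely continuous with respect to $\nu$. By iteration, all translates are equivalent to $\nu$. Hence $\nu\sim\nu*\mathcal N(0,1)$, which is equivalent to Lebesgue measure. It therefore suffices to prove the last assertion of the theorem.

Let $\nu=\rho\,dx$ with $\rho>0$ a.e., and suppose that (a) fails. Write $\|\cdot\|$ for the norm of $L^2(\nu)$, and put $\|g\|_*^2=\|g\|^2+\|g'\|^2$.

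**Step 1: A dual form of (H).** We claim that
$$C_1:=\sup\Big\{\int g\zeta'\,d\nu:\ g,\zeta\in C_c^\infty,\ \|g\|_*\le1,\ \|\zeta\|\le1\Big\}=\infty.\tag{5.8}$$
Suppose that $C_1<\infty$. Given $\zeta$, choose $g=1$ on its support, with $|g|,|g'|\le1$. Then $|\int\zeta'd\nu|\le\sqrt2\,C_1\|\zeta\|$. By the Riesz representation theorem, $\rho'=\psi\rho$ in the sense of distributions for some $\psi\in L^2(\nu)$. So $\rho$ has an absolutely continuous version.

Integration by parts gives $\int g\zeta'd\nu=-\int(g'+\psi g)\zeta\,d\nu$. Hence $\|g'+\psi g\|\le C_1\|g\|_*$, and (2.2) holds with $C=(C_1+1)^2$. This contradiction proves (5.8).

**Step 2: One block of coordinates.** Fix $k\ge1$ and put $\varepsilon_k=2^{-k}\varepsilon/3$. By (5.8), there are $g,\zeta\in C_c^\infty$ with
$$\|g\|_*<\varepsilon_k,\qquad\|\zeta\|\le1,\qquad\int g\zeta'\,d\nu>2^{k+1}.$$
Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. On $\mathbb R^n$, define
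$$b(x)=n^{-1/2}(g(x_i))_{i\le n},\qquad s(x)=|b|^2+\|Db\|_2^2=\frac1n\sum_{i\le n}(g^2+g'^2)(x_i),$$
and put $F^{[k]}=\chi(s/\varepsilon_k^2)\,b$. Uniformly in $x$, we have $|b|=O(1)$ and $|\nabla s|=O(n^{-1/2})$. For large $n$, it follows that
$$|F^{[k]}|\le2\varepsilon_k,\qquad\|DF^{[k]}\|_2\le3\varepsilon_k\qquad\text{everywhere}.\tag{5.9}$$

Consider the statistic
$$Y_k(x)=n^{-1/2}\sum_{i\le n}\Big(\zeta(x_i)-\int\zeta\,d\nu\Big).$$
By Chebyshev's inequality, $\nu^{\otimes n}(|Y_k|\ge2^k)\le4^{-k}$. By Taylor's formula, uniformly in $x$,
$$Y_k(x+b(x))-Y_k(x)=\frac1n\sum_{i\le n}g(x_i)\zeta'(x_i)+O(n^{-1/2}).$$
By the law of large numbers, with probability tending to one this difference exceeds $2^{k+1}$ and $s<\varepsilon_k^2$. On the latter event, $F^{[k]}=b$. We can thus fix $n=n_k$ such that (5.9) holds and
$$\nu^{\otimes n}\big\{x:Y_k(x+F^{[k]}(x))\le2^k\big\}\le2\cdot4^{-k}.$$

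**Step 3: Assembling the blocks.** Split $\mathbb N$ into consecutive blocks of lengths $n_1,n_2,\dots$. Let $F$ act as $F^{[k]}$ on the $k$th block, and evaluate $Y_k$ on that block. By (5.9), the series for $F$ and $DF$ converge uniformly, and $F\in\mathcal R_\varepsilon$.

Let $E=\{x:Y_k(x)>2^k\text{ for all large }k\}$. The Borel–Cantelli lemma gives $\mu_0(E)=0$ and $\mu_0((I+F)^{-1}E)=1$. ∎

### 5.5. Proof of Theorems 2.7 and 2.8

*Theorem 2.7.* (a) Continuity of the derivative gives (A1). Choose $k$ with $\|Q_kDF(x)\|_2<1/4$. On a small ball, $Q_kF(x+\cdot)$ is then $\frac12$-Lipschitz, which gives (A2).

(b) Take $k=0$, and pair the vector in (A2) with $h-h'$.

(c) Near $x$, for some $L$,
$$|F(x+h)-F(x+h')|\le L\Big(\sum_i\gamma_i^2(h_i-h_i')^2\Big)^{1/2}.$$
Thus $|\partial_iF|\le L\gamma_i$, which gives (A1). Condition (A2) holds with $c=1/2$ as soon as $L\sup_{i>k}\gamma_i\le1/2$. ∎

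*Theorem 2.8.* Put $M=\sup_t[v_t]$. On each coset of $\mathcal H$, Picard iteration solves the integral equation forwards and backwards in time. The flow maps $f_{s,t}$ are Borel bijections, and they are $e^M$-Lipschitz along $\mathcal H$ by Gronwall's inequality. Since
$$f_{s,t}-I=\int_s^tv_\sigma\circ f_{s,\sigma}\,d\sigma,$$
Lemma 5.1(b,c) gives $[f_{s,t}-I]\le(t-s)Me^M$.

Divide $[0,1]$ into intervals on which this bound is below $1$. Each resulting perturbation is admissible by Theorem 2.7(b), and its derivative has norm below $1$. Theorem 2.5(iv) applies. ∎

### 5.6. Proof of Lemma 3.1 and Example 3.3

*Lemma 3.1.* Fix $\chi\in C_c^\infty$ equal to $1$ near the exceptional interval. Write $g=g_0+g_1$ with $g_0=\chi g$. On a compact interval containing the support of $\chi$, the density $\rho$ is bounded above and below, and $V'\in L^2$. The embedding $W^{1,2}\subset L^\infty$ therefore bounds $\int g_0^2V'^2\rho$ by a constant times $\int(g^2+g'^2)\rho$.

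For $J=\int g_1^2V'^2\rho$, integration by parts gives
$$J=\int(2g_1g_1'V'+g_1^2V'')\rho\le2\sqrt J\,\Big(\int g_1'^2\rho\Big)^{1/2}+\theta J+C_0\int g_1^2\rho.$$
Since $\theta<1$, the required bound for $J$ follows. ∎

*Example 3.3.* For $n\ge1$, put $a_n=n!$, $s_n=e^{a_{n+1}}$ and $t_n=s_n+1/a_{n+1}$. Choose a smooth, even, convex $V$ such that $V'=1$ on $[1,s_1]$ and $V'=a_{n+1}$ on $[t_n,s_{n+1}]$. Normalize it so that $\rho=e^{-V}$ is a probability density. For $x\ge s_1$, we have $1\le V'(x)\le\ln x$. This gives the stated integrability.

Let $g=0$ to the left of $s_n-1/a_n$, let $g=1$ to the right of $s_n$, and interpolate linearly. On the interpolation interval, $\rho\le e\rho(s_n)$. Also $\int_{s_n}^\infty\rho\le\rho(s_n)/a_n$. Hence
$$\int(g^2+g'^2)\rho\le7a_n\rho(s_n).$$
On the other hand,
$$\int g^2V'^2\rho\ge a_{n+1}\int_{t_n}^\infty V'e^{-V}=a_{n+1}\rho(t_n)\ge e^{-1}a_{n+1}\rho(s_n).$$
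The ratio is at least $(n+1)/(7e)$, so (H) fails. ∎
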